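# A Short Proof of the Depth Bound for Recursive Modeling in Two-Agent Ad Hoc Teams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that leads an unfamiliar teammate may reason about the teammate's beliefs, about the teammate's beliefs regarding its own beliefs, and so on. Agmon, Barrett and Stone showed that, for two agents with $x$ and $y$ actions, the useful depth of this recursion is linear in $\min\{x,y\}$. In this paper we give a short, self-contained proof of their theorem, with the explicit bound $2\min\{x,y\}+1$. We work in their model of ad hoc and best response agents, with explicit conventions for breaking ties and for reacting to a failed prediction. The proof rests on one observation: because an optimal leader never wastes its first move, every deeper level simply best responds to the first action of the level below it. We also show that the factor 2 cannot be reduced, and that the final path can depend on the parity of the depth.

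**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory

**Keywords:** Ad hoc teamwork, recursive modeling, best response dynamics

## 1. INTRODUCTION

The members of an ad hoc team [8] share a goal, but have no agreed protocol for achieving it. In the problem of *leading* such a team [3, 9], the agents repeatedly play a matrix game with a common payoff. A *best response* (br) agent reacts only to its teammate's last action. An *ad hoc* (ah) agent plans ahead, and tries to bring the team to the best joint action as cheaply as possible.

If the teammate might itself be an ah agent, the leader must choose among infinitely many nested models of it. Agmon, Barrett and Stone [1, Theorem 3] showed that in a two-agent team few of these matter. Beyond a depth linear in the smaller number of actions the optimal path stops changing, and depths that differ by an even number give the same path. They explain this by the path becoming shorter and better from level to level, until it can improve no further.

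In this paper we prove the theorem without comparing the paths of different levels. We show that from the second level on, a path is determined by a single cell of the utility matrix. Each change of this cell eliminates a row or a column, and the bound follows by counting. The argument needs no bound on the length of leading paths, and no separate lemma for recursions in which every agent is ah.

The original proof appears in a technical report [2] that we were unable to consult, and we know of no other proof. Our claim of simplicity is therefore made relative to the account given in [1].

## 2. BACKGROUND

Agents $A$ and $B$ have actions $a_0,\dots,a_{x-1}$ and $b_0,\dots,b_{y-1}$, and we write $n=\min\{x,y\}$. A joint action $(a_i,b_j)$ is a *cell* of the utility matrix $M$. The *line* of an action is its row or column. The maximal utility $m^*$ is attained at $(a^*,b^*)=(a_{x-1},b_{y-1})$. We also denote this cell by $m^*$, and call $a^*$ and $b^*$ the *target* actions. The *cost* of $(a_i,b_j)$ is $m^*-M(i,j)\ge 0$.

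The agents play $(a_0,b_0)$ in round 0, and act simultaneously in rounds $1,2,\dots$. A *path* is a sequence of joint actions that eventually stays at $m^*$. Its cost is the total cost of rounds $t\ge1$. Its *length* is the first round $t\ge 1$ from which it stays at $m^*$.

A br agent plays the best response $BR(u)$ to the action $u$ that its teammate played in the previous round. As in [1], a target action is answered by the other target action: $BR(a^*)=b^*$ and $BR(b^*)=a^*$. This is automatic when the maximum of $M$ is unique.

Speaking of *the* optimal path requires a rule for ties, which [1] leaves implicit. We give each agent a fixed priority order on its actions.

- Among equally good responses, $BR$ selects the one of highest priority.
- An ah agent's *optimal* path is the cheapest one it can bring about. Ties go to the shorter path, and then to the agent's higher-priority action in the first round where the paths differ.

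Order all cells by utility, then by the priority of $A$'s action, then by that of $B$'s. In this total order, $u$ and $BR(u)$ form the *top cell* of the line of $u$.

## 3. RECURSIVE MODELING

In a recursion of depth $N$, agent $A$ holds a model of $B$, which holds a model of $A$, and so on through $N$ models. For example, $A(B=\mathsf{ah}(A=\mathsf{br}))$ has depth two. A br agent holds no model, so only the innermost agent can be br. We number the *levels* from the inside out. They alternate between the two agents, and level $N$ is $A$ itself.

- Level 0 is either a br agent, or an ah agent with no further beliefs, which plays its target action from round 1 on.
- Level $k\ge1$ is an ah agent that computes its optimal path $P_k$ against level $k-1$ and plays its part of that path. If the teammate departs from $P_k$, level $k$ is *surprised*. It then takes the teammate for an ah agent, and plays its target action from the next round on.

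For $k=1$, the reaction to a surprise is the basic assumption of [1]: departing from br behavior exposes an ah agent, and $m^*$ follows at once. For $k\ge2$ we take the rule from the depth-three example of [1], where $B$ expects $a_1$, sees $a_2$, and proceeds to $m^*$. Section 4 shows that the theorem also holds if these levels re-plan instead.

The path $P_1$ exists, since repeating the target action reaches $m^*$, and removing loops leaves finitely many candidates. The first lemma identifies all the later paths. Let $u_k$ be the action of level $k$ in round 1. For $k\ge2$, let $z_k$ be the cell formed by $u_{k-1}$ and $u_k$.

**Lemma 1.** *For every $k\ge1$, we have $u_{k+1}=BR(u_k)$, and $P_{k+1}$ is the path $(a_0,b_0)\to z_{k+1}\to m^*$.*

*Proof.* The *greedy plan* of level $k+1$ is to play $BR(u_k)$ in round 1 and its target action afterwards. It suffices to show:

$(\ast)$ *Against the greedy plan, level $k$ plays its target action from round 2 on.*

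Indeed, the greedy plan then pays the least possible cost in round 1 and nothing later. It also wins all ties. Its path has length 1 if $u_k$ is a target action, and otherwise has the least possible length, 2. Moreover, $BR(u_k)$ has the highest priority among the cheapest first actions.

We prove $(\ast)$ by induction on $k$. If $P_k$ has length at most 2, then level $k$ plays its target action from round 2 on, whether or not it is surprised. This covers every $k\ge2$, by the induction hypothesis. It also covers $k=1$ when level 0 is ah, since $P_1$ then has length 1.

In the remaining case $k=1$, level 0 is br, and $P_1$ has length greater than 2. Level 1 expects its teammate to play some action $v$ in round 1, and $BR(u_1)$ in round 2. If $BR(u_1)=v$, level 1 could skip $u_1$ and carry out the rest of its plan one round earlier. This would shorten $P_1$ at no extra cost, contradicting optimality. Hence $BR(u_1)\ne v$, so the greedy plan surprises level 1 in round 1, and $(\ast)$ follows. ∎

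It remains to bound a sequence of alternating best responses. This count is known (see Section 6), and we include its proof.

**Lemma 2.** *If $u_{k+1}=BR(u_k)$ for all $k\ge1$, then $z_k=z_{2n+1}$ for all $k\ge 2n+1$.*

*Proof.* The cell $z_k$ lies on the line of $u_k$, whose top cell is $z_{k+1}$. So the sequence never descends. If $z_{k+1}=z_k$, this cell is the top of both its row and its column, and the sequence stays there.

If $z_{k+1}\neq z_k$, the sequence has risen above $z_k$, the top cell of the line of $u_{k-1}$. It can never return to that line, so we strike the line out. Successive steps strike out new rows and new columns alternately. If $z_{2n+2}\ne z_{2n+1}$, then each of the steps $k=2,\dots,2n+1$ strikes out a line. These $n$ rows and $n$ columns cover $M$, leaving no cell for $z_{2n+2}$, a contradiction. ∎

Both assertions of [1, Theorem 3] now follow.

**Theorem 3.** *Let $\tilde N=2\min\{x,y\}+1$. In every recursion of depth $N'\ge\tilde N$, the optimal path is fixed from level $\tilde N$ on:*
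$$P_{\tilde N}=P_{\tilde N+1}=\dots=P_{N'}.$$
*Furthermore, for either type of innermost agent, $A$ has the same optimal path at all depths $N'+2i$, $i\ge0$.*

*Proof.* By Lemma 1, $P_k$ is determined by $z_k$ for $k\geq 2$. By Lemma 2, $z_k$ is constant for $k\ge\tilde N$. The recursions of depths $N'$ and $N'+2i$ have the same agent, of the same type, at level 0. They therefore have the same path $P_{\tilde N}$, which is $A$'s optimal path in both. ∎

## 4. LEADING WITH AGENTS THAT RE-PLAN

This section is not needed for Theorem 3. It shows that the bound also holds under a stricter reading of the model, in which only an actual departure from br behavior triggers the move to $m^*$.

In the *re-planning model*, each level $k\ge1$ plays, after every history, the first action of an optimal continuation against level $k-1$. The one exception is that level 1 switches permanently to its target action once its teammate has departed from the behavior of level 0.

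**Proposition 4.** *Theorem 3 also holds in the re-planning model.*

*Proof.* If level 0 is ah, then by induction every level always plays its target action. So let level 0 be br, and by symmetry let the even levels be agent $A$. Once $A$ has departed from br behavior, level 1 plays its target action forever, and by induction so do all higher levels.

Before such a departure, call $a=BR(B\text{'s last action})$ the *state*. By induction, the action of each level depends only on the state. In state $a^*$ every level plays its target action, since this keeps the team at $m^*$ and the state at $a^*$.

Fix a state $a\ne a^*$, and let $u_k$ be the action of level $k$ in that state. If $A$ plays anything other than $a$, then $m^*$ follows in the next round. Let $M'$ be $M$ without row $a$. We claim that every level $k\ge2$ selects the top cell of the line of $u_{k-1}$ in $M'$.

- Let $k$ be even. If $BR(u_{k-1})\ne a$, the greedy plan is optimal, as in Lemma 1. If $BR(u_{k-1})=a$, playing $a$ leaves the state unchanged and wastes a round, so level $k$ takes the best of the other rows.
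- Let $k$ be odd. Then $u_{k-1}\neq a$ by the even case. Whatever $B$ plays, $m^*$ follows, so level $k$ plays $BR(u_{k-1})$.

Thus each $P_k$ with $k\ge2$ is again determined by one cell, and Lemma 2 applies to $M'$. The proof of Theorem 3 now goes through unchanged. ∎

## 5. ANALYZING EXAMPLES

We return to the model of Section 3, with a br agent at level 0. Level 1 is $A$ at odd depths and $B$ at even depths.

### 5.1 The Original Example

Figure 2 of [1] uses the following matrix.

| | $b_0$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|
| $a_0$ | 8 | 6 | 5 | 4 |
| $a_1$ | 6 | 7 | 1 | 1 |
| $a_2$ | 1 | 8 | 8 | 9 |
| $a_3$ | 1 | 1 | 1 | 10 |

An optimal leader opens with $a_1$ if it is $A$, and with $b_1$ if it is $B$. By Lemma 1, the sequence $u_1,u_2,\dots$ is $a_1,b_1,a_2,b_3,a_3,\dots$ at odd depths, and $b_1,a_2,b_3,a_3,\dots$ at even depths. At depths 1, 2, 3 and 4, round 1 of $A$'s path is therefore $(a_1,b_0)$, $(a_2,b_1)$, $(a_2,b_1)$ and $m^*$. These agree with the outcomes reported in [1].

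### 5.2 Dependence on Parity

In the next matrix, $a_i$ and $b_i$ are best responses to each other for every $i$.

| | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $a_0$ | 8 | 7 | 0 |
| $a_1$ | 0 | 9 | 8 |
| $a_2$ | 7 | 0 | 10 |

Agent $A$ leads optimally by playing $a_2$ at once, at cost 3. Agent $B$ leads optimally by playing $b_1$ and then $b_2$, at cost 5. By Lemma 1, every odd depth $N\geq3$ gives the path $(a_0,b_0)\to m^*$, whereas every even depth gives $(a_0,b_0)\to(a_1,b_1)\to m^*$. The restriction to depths $N'+2i$, both in [1] and in Theorem 3, is therefore necessary.

### 5.3 Linear Depth in Larger Matrices

Let $x=y=n\ge3$. Set $M(i,j)=i+j$ when $j\in\{i,i+1\}$, and $M(i,j)=-2n^2$ otherwise. Then $BR(b_j)=a_j$, and $BR(a_i)=b_{i+1}$ for $i<n-1$.

Agent $B$ can lead with $b_1,\dots,b_{n-1}$ at a total cost below $2n^2$, so its optimal path avoids the negative entries. Since $A$ opens with $a_0$, and $b_0$ wastes a round, $u_1=b_1$. Lemma 1 gives $z_{2i}=(a_i,b_i)$ for $1\le i\le n-1$. Hence $A$'s paths at depths $2,4,\dots,2n-2$ are all different, and the factor 2 in $\tilde N$ cannot be reduced.

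## 6. RELATED WORK

Stone, Kaminka and Rosenschein [9] introduced the problem of leading a br teammate and studied the lengths of optimal leading sequences. The deletion of a wasted round in Lemma 1 is the standard loop-removal argument behind such length bounds. We apply it to the first round, in order to show that a greedy reply exposes the agent making it. Agmon and Stone [3] extended the problem to larger teams and considered recursions of depth two.

Agmon, Barrett and Stone [1, 2] is the closest work. The theorem is theirs, as is the idea that successive levels improve on one another. Their worked example already shows agents best responding to a predicted first action and then moving to $m^*$. Lemma 1 proves that this pattern holds in every matrix, so that no level above the first gains from a longer plan.

Convergence of best response dynamics in common-payoff games is classical, and is part of the theory of potential games of Monderer and Shapley [5]. Mimun, Quattropani and Scarsini [4, Sections 4.1–4.2] record that in a two-player potential game without ties, an equilibrium is reached within $2\min\{x,y\}-1$ steps. Lemma 2 is this bound, and we claim no novelty for it.

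Hierarchies in which each level responds optimally to the level below are familiar from the level-$k$ models of Nagel [6] and of Stahl and Wilson [7]. In the present setting each level chooses a plan for a whole repeated game, and Lemma 1 reduces this choice to a single action.

## 7. CONCLUSIONS AND FUTURE WORK

We gave a short proof that recursive modeling in a team of two ah or br agents, with fixed tie-breaking, stabilizes by depth $2\min\{x,y\}+1$, up to the parity of the depth. Every level above the first best responds to one action, and every change of response eliminates a line of the matrix.

The proof uses two features of the model: a br agent remembers only one round, and two agents that recognize each other as ah can move directly to $m^*$. Teammates with longer memory lack the first feature, and larger teams may lack the second. Bounding the useful depth in these settings is a natural next question.
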